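# Permutation importance in regression trees and forests with strongly correlated variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the permutation variable importance (VIMP) of random forests when a block of Gaussian variables has common correlation $\rho$ and the regression function is monotone. Trees are grown by bootstrapping, random variable selection and the CART criterion, with a minimum node size. Their excess prediction error vanishes uniformly in $\rho$. Even so, unless *mtry* is close to the dimension, the VIMP of a non-informative member of the block vanishes if and only if $(1-\rho)\log n\to\infty$. Removing the well known bias towards correlated variables therefore takes a sample exponential in $1/(1-\rho)$. Below this threshold we describe the limit of VIMP in linear models through a random left-right walk. The result accounts for both the inflation and the dilution of importance seen in simulations, and it produces positive paired associations in forests.

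## Contents

1. Introduction
2. Trees on a correlated design
3. Prediction error
4. The correlation bias
5. VIMP below the threshold
6. Paired associations
7. An example

## 1. Introduction

A regression tree $\hat\mu$ assigns a value to every point of $\mathbb R^d$, including points far from the data. The permutation variable importance (VIMP) of random forests [1] makes use of such values. Let $(Y,\mathbf X)$ be a test case with regression function $\mu$, and let $\mathbf X^v$ be $\mathbf X$ with its $v$th coordinate replaced by an independent copy. The expected VIMP of $x_v$ is

$$\Delta_v=\mathbb E\big(Y-\hat\mu(\mathbf X^v)\big)^2-\mathbb E\big(Y-\hat\mu(\mathbf X)\big)^2. \tag{1.1}$$

When $x_v$ is strongly correlated with other variables, $\mathbf X^v$ usually lies where there are no observations.

Ishwaran [2] began the theoretical study of VIMP for trees. Since permutation was hard to analyze, he replaced it by a random left-right path through each maximal $v$-subtree, that is, each subtree whose root is the first split on $x_v$ along its branch. He suggested that maximal subtrees would also explain the permutation measure, and he argued informally that correlated variables can have a positive paired association in a forest. Later work treats permutation directly. Its target is

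$$\Delta_v^*=\mathbb E\big(\mu(\mathbf X)-\mu(\mathbf X^v)\big)^2. \tag{1.2}$$

This quantity was studied in [3, 4]. Bénard, Da Veiga and Scornet [5] proved that the VIMP of consistent trees converges to it when the design has a density bounded above and below on a cube.

The limit (1.2) misses the best known empirical property of VIMP. It is zero for a non-informative variable, and in a linear model with standardized variables it is $2\beta_v^2$ whatever the correlations. Yet Strobl et al. [6] found that correlated variables have inflated importance, even when their coefficient is zero. Others found that adding correlated copies of a variable lowers its importance [7, 8]. Hooker, Mentch and Zhou [9] identified extrapolation as the cause of inflation and supported this by simulation. We know of no theorem giving the size of the extrapolation effect in a forest, or the sample size needed to remove it. The results for duplicated variables in [10] concern impurity importance in totally randomized trees, and [11] concerns a different bias, which acts on split selection.

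We answer both questions for the Gaussian block design used in [6]. For a non-informative variable in a block with correlation $\rho$ near one, and for polynomial node sizes, Section 4 shows that

$$c\,n^{-3(1-\rho)}\le\Delta_v\le C\,n^{-c(1-\rho)}.$$

The constants do not depend on $n$ or $\rho$. The theory based on (1.2) applies when $(1-\rho)\log n\to\infty$, and it fails otherwise. Section 5 describes what replaces it when $(1-\rho)\log n\to0$. Permuting a variable then acts as a random left-right path, much like the surrogate of [2]. For $k$ correlated variables with equal coefficients, VIMP exceeds (1.2) by a factor of order $k$.

The scope should be kept in mind. We use the actual splitting rule and the actual permutation measure, but the dimension is fixed, $\mu$ is monotone, and terminal nodes contain at least $\log^3n$ cases. The results concern expected VIMP. The two constants in the exponent above are not matched.

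## 2. Trees on a correlated design

The learning data $\mathscr L$ are $n$ independent copies of $(Y,\mathbf X)$, where $Y=\mu(\mathbf X)+\varepsilon$ and $\varepsilon$ is centered, sub-Gaussian and independent of $\mathbf X$. Write $P$ for the law of $\mathbf X$ and $\phi$ for the standard normal density. A box is a product of intervals $(a_j,b_j]$, possibly unbounded.

DEFINITION 1. Draw a bootstrap sample of size $n$ from $\mathscr L$. For a box $A$, let $N(A)$ be the number of draws in $A$ and $\bar Y_A$ their mean response. At each node, independently draw a uniform set of $m$ candidate variables ($m$ is *mtry*). Consider the splits on these variables that lie midway between consecutive distinct bootstrap values in the node and leave $N\ge\ell$ in both daughters. Use the one that most reduces the residual sum of squares, breaking ties uniformly at random. If there is no such split, the node $A$ is terminal with value $\bar Y_A$. The resulting predictor is $\hat\mu$. The infinite forest is $\hat\mu_F=\mathbb E(\hat\mu\mid\mathscr L)$.

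We assume the following throughout.

**(A1)** There is a block $G\subseteq\{1,\dots,d\}$ of size $k\ge2$ and a number $\rho\in[0,1)$ such that
$$X_u=\sqrt\rho\,U+\sqrt{1-\rho}\,Z_u\quad(u\in G),\qquad X_j=Z_j\quad(j\notin G),$$
where $U,Z_1,\dots,Z_d$ are independent standard normals.

**(A2)** The function $\mu$ is continuously differentiable and depends only on a nonempty set $S$ of informative variables. For $j\in S$ we have $0<c_0\le\partial_j\mu\le C_0$.

**(A3)** For some $\gamma>0$, the node size satisfies $\log^3n\le\ell\le n^{1-\gamma}$.

Interactions are allowed in (A2). A variable outside $G$ may have a decreasing effect, since its sign can be reversed. Constants $c,C>0$ may change from line to line and may depend on $d,\mu,\gamma$ and the law of $\varepsilon$. *They never depend on $n$ or $\rho$.* The same applies to the phrase "for large $n$".

The expectation in (1.1) is over the data, the tree and the test case. It is also, up to $O(\log n/n)$, the expected out-of-bag VIMP of a forest with any number of trees, when VIMP is computed tree by tree and averaged. To see this, condition on a tree with $N_0\ge1$ out-of-bag cases. These cases are independent test cases, and a random permutation fixes each with probability $1/N_0$.

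Replacing $\hat\mu$ by $\hat\mu_F$ in (1.1) gives the forest-level VIMP, which we denote by $\Delta_v^F$. This is the measure computed in Section 7 of [2].

For a box $A$, write $\mu_A$, $\mathrm{Var}_A$ and $\mathrm{Cov}_A$ for the mean of $\mu$, variance and covariance under $P(\cdot\mid A)$. Put $V(A)=P(A)\mathrm{Var}_A(\mu)$. The *gain* of a split of $A$ into $A_1,A_2$ is $\Gamma=V(A)-V(A_1)-V(A_2)$. If the smaller daughter has conditional probability $p$, then Hölder's inequality gives

$$\frac{\Gamma}{P(A)}=\frac{\mathrm{Cov}_A(\mu,1_{A_2})^2}{p(1-p)}\le2\sqrt p\,\Big\{\mathbb E\big((\mu-\mu_A)^4\mid A\big)\Big\}^{1/2}. \tag{2.1}$$

## 3. Prediction error

We first show that correlation does no harm to prediction. The argument follows the sufficient impurity decrease method of [12, 13]. What has to be added is uniformity in $\rho$, and this comes from positive dependence.

We use two standard facts about $P(\cdot\mid A)$.

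- The precision matrix of $\mathbf X$ has nonpositive off-diagonal entries, so its density is multivariate totally positive of order two. This persists on restriction to a box. Hence any two increasing, square integrable functions have nonnegative covariance under $P(\cdot\mid A)$ [14]. We call this *association*.
- Each coordinate has a log-concave law under $P(\cdot\mid A)$. A log-concave law on $\mathbb R$ with variance $s^2$ has density at most $1/s$, and its fourth central moment is at most an absolute constant times $s^4$ [15].

**Lemma 1.** *Let $A$ be a nonempty box.*

*(i) For some $j\in S$, splitting $A$ at the conditional median of $X_j$ has gain at least $cV(A)$.*

*(ii) If $\mathbf x\in A$, then $|\mu_A|\le C(1+|\mathbf x|)$.*

PROOF. Choose $j\in S$ with the largest conditional standard deviation $s$, and let $t$ be the conditional median of $X_j$. By (A2), $\mathrm{Var}_A(\mu)\le C_0^2d^2s^2$. The function $\mu-c_0x_j$ is increasing, so association and the density bound give

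$$\mathrm{Cov}_A(\mu,1\{X_j>t\})\ge c_0\mathrm{Cov}_A(X_j,1\{X_j>t\})=\tfrac{c_0}2\,\mathbb E(|X_j-t|\mid A)\ge \tfrac{c_0s}8 .$$

Now (i) follows from (2.1).

For (ii), let $r=\max_i|x_i|$. Let $A'$ be $A$ with its upper endpoints moved to $+\infty$, and let $A''=(r,\infty)^d$. Within $A'$, the event $A$ is decreasing and $A''$ is increasing. By association,

$$\mathbb E(X_j^+\mid A)\le\mathbb E(X_j^+\mid A')\le\mathbb E(X_j^+\mid A'')\le C\sqrt{\log(e/P(A''))}.$$

Association also gives $P(A'')\ge\mathbb P(U>r)^d$, so the last bound is at most $C(1+r)$. The same holds for $X_j^-$ by symmetry. Since $\mu$ is Lipschitz, (ii) follows. □

The next lemma is a uniform concentration bound of the kind introduced for trees in [16]. The *empirical gain* of a split is its reduction in the residual sum of squares divided by $n$.

**Lemma 2.** *For large $n$ there is an event $\Omega_n$, determined by $\mathscr L$ and the bootstrap sample, with $\mathbb P(\Omega_n^c)\le Cn^{-2}$. On $\Omega_n$ the following hold for all boxes.*

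*(i) $|\sqrt{N(A)/n}-\sqrt{P(A)}|\le e_n:=C\sqrt{\log n/n}$.*

*(ii) If $N(A)\ge\ell$, then both $\bar Y_A-\mu_A$ and the bootstrap average of the errors in $A$ are at most $C\log n/\sqrt{N(A)}$ in absolute value.*

*(iii) If a split leaves $N\ge\ell$ in both daughters, its empirical gain is within $\zeta_n:=C\log n/\sqrt n$ of its gain.*

PROOF. Consider a class of sets of fixed finite VC dimension. The relative deviation inequalities [17, Theorem 5.1] imply that, with probability at least $1-n^{-2}$, the square roots of empirical and true probabilities differ by at most $C\sqrt{\log n/n}$ over the class. Apply this first to $\mathscr L$ and then to the bootstrap sample, using the sets $A$, $A\cap\{\mu>y\}$ and $A\cap\{\mu<y\}$. This gives (i) for all of these sets.

With probability $1-Cn^{-2}$, every $|\mu(\mathbf X_i)|$ is at most $R=C\sqrt{\log n}$ and no case is drawn more than $C\log n$ times. Choose the constant in $R$ so that also $\mathbb E(|\mu|;|\mu|>R)\le1/n$.

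Let $q=N(A)/n\ge\ell/n$. The bootstrap and true probabilities of $A$, and of each subset above, differ by at most $Ce_n\sqrt q$. Integrating over $|y|\le R$ shows that the two integrals of $\mu$ over $A$ differ by at most $CRe_n\sqrt q$. Also $|\mu_A|\le CR$, because $P(A)\ge1/n$. Hence the bootstrap mean of $\mu$ in $A$ is within $CRe_n/\sqrt q\le C\log n/\sqrt{N(A)}$ of $\mu_A$.

Given the covariates and the bootstrap draws, the average error in $A$ is sub-Gaussian with variance parameter at most $C\log n/N(A)$. Boxes select at most $(n+1)^{2d}$ subsets of the cases, so a union bound completes (ii).

Parts (i) and (ii) give $|\sqrt q\,\bar Y_A-\sqrt{P(A)}\,\mu_A|\le C\log n/\sqrt n$. Moreover $P(A)\mu_A^2\le\mathbb E\mu^2\le C$. The gain equals $P(A_1)\mu_{A_1}^2+P(A_2)\mu_{A_2}^2-P(A)\mu_A^2$, and the empirical gain has the same form. This proves (iii). □

Since $|\hat\mu|\le\max_i|Y_i|$, the event $\Omega_n^c$ contributes $O(\log n/n)$ to each mean squared error below, and we ignore it. Note also that any threshold leaving $\ell$ draws on each side has the same empirical gain as a split allowed by Definition 1.

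Let $\tilde\mu$ be the tree with each terminal value $\bar Y_A$ replaced by $\mu_A$. On $\Omega_n$,

$$\sup_{\mathbf x}|\hat\mu(\mathbf x)-\tilde\mu(\mathbf x)|\le C\log n/\sqrt\ell. \tag{3.1}$$

**Theorem 1.** *For every mtry, every $\rho$ and large $n$, we have $\mathbb E\{(\tilde\mu-\mu)^2(\mathbf X);\Omega_n\}\le Cn^{-c}$. Consequently,*

$$r_n:=\mathbb E(\hat\mu(\mathbf X)-\mu(\mathbf X))^2\le C\big(n^{-c}+\log^2n/\ell\big).$$

PROOF. Fix an outcome in $\Omega_n$. Let $R_K$ be the expectation, over the candidate sets, of $\sum_AV(A)$, where $A$ ranges over the terminal nodes of the tree cut at depth $K$.

If $P(A)\ge8\ell/n$, every median split of $A$ leaves $\ell$ draws on each side, so $A$ is split. With probability at least $1/d$ the variable of Lemma 1(i) is a candidate. The chosen split then has gain at least $cV(A)-2\zeta_n$. If instead $P(A)<8\ell/n$, then $V(A)\le C\sqrt{\ell/n}$ by Cauchy–Schwarz.

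Gains are nonnegative and $\zeta_n\le C\sqrt{\ell/n}$. Therefore

$$R_{K+1}\le(1-c)R_K+C2^Kn^{-\gamma/2}.$$

Taking $2^K$ of order $n^{\gamma/4}$ gives $R_K\le Cn^{-c}$. Further splitting can only reduce the sum. The bound on $r_n$ follows from (3.1). □

## 4. The correlation bias

Prediction error averages over $P$, while VIMP also averages over the law of $\mathbf X^v$. Passing from one to the other costs a factor $1-\rho$ in the exponent.

**Theorem 2.** *For every $v$, every mtry and large $n$,*

$$|\Delta_v-\Delta_v^*|\le C\big(n^{-c(1-\rho)}+\log n/\sqrt\ell\big).$$

*If $v\notin G$, the bound holds with $1-\rho$ replaced by $1$.*

PROOF. Let $Q$ be the law of $\mathbf X^v$. Put $s^2=\mathrm{Var}(X_v\mid\mathbf X_{-v})$ and $D(\mathbf x)=x_v-\mathbb E(X_v\mid\mathbf X_{-v}=\mathbf x_{-v})$. Then $1-\rho\le s^2\le1$, with $s=1$ if $v\notin G$, and

$$\frac{dQ}{dP}(\mathbf x)=s\exp\Big(\frac{D^2}{2s^2}-\frac{x_v^2}2\Big)\le\exp\Big(\frac{D^2}{2s^2}\Big).$$

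Under $Q$, the variable $D$ is a centered normal with variance at most 2. Hence $Q(dQ/dP>\lambda)\le2\lambda^{-s^2/2}$ for $\lambda\ge1$.

Let $h=\tilde\mu-\mu$. By Lemma 1(ii), $\int h^4\,dQ\le C$ for every tree. Thus

$$\int h^2\,dQ\le\lambda\int h^2\,dP+C\lambda^{-s^2/4}.$$

Take $\lambda$ to be a small power of $n$. Theorem 1 and (3.1) show that $(\hat\mu-\mu)(\mathbf X^v)$ has $L_2$-norm at most $C(n^{-cs^2}+\log n/\sqrt\ell)$. Finally,

$$\Delta_v=\mathbb E\big(\mu(\mathbf X)-\hat\mu(\mathbf X^v)\big)^2-r_n, \tag{4.1}$$

and the result follows from the triangle inequality. □

The next theorem shows that this loss is real. We will need a bound on the spread of the block. Let $s_n=2\sqrt{(1-\rho)\log n}$. A difference of two block coordinates has variance $2(1-\rho)$. By a union bound, with probability at least $1-k^2/\sqrt{\log n}$,

$$|X_{iu}-X_{iw}|\le s_n\quad\text{for all }i\le n\text{ and }u,w\in G. \tag{4.2}$$

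**Theorem 3.** *Suppose that $S\cap G\ne\emptyset$, that $m\le d-|S\cap G|$ and that $\rho\ge3/4$. Then for every $v\in G\setminus S$ and large $n$,*

$$\Delta_v\ge c\,n^{-3(1-\rho)}-r_n .$$

PROOF. We first find a large maximal $v$-subtree. Put $g=c_0^2/3$. Choose an integer $K$, not depending on $\rho$, with $Kg/4>\mathrm{Var}(\mu)$, and put $\eta=2^{-K-1}$. Fix a set $M$ of $m$ variables that contains $v$ and avoids $S\cap G$. With probability at least $c$, the event $\Omega_n$ holds and every node of depth less than $K$ draws $M$. We work on this event.

Consider a node $A$ of depth less than $K$ with $P(A)\ge\eta$ and no block split above it. The event $A$ is independent of the block. For $w\in S\cap G$, association gives

$$\mathrm{Cov}_A(\mu,1\{X_v>0\})\ge c_0\mathrm{Cov}(X_w,1\{X_v>0\})=c_0\rho/\sqrt{2\pi}.$$

The split $x_v\le0$ therefore has gain at least $gP(A)$. By Lemma 2, the chosen split has gain at least $gP(A)/2$.

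At each depth below $K$, the nodes with $P(A)\ge\eta$ have total probability at least $1/2$. If none of them were split on a block variable, the total gain would be at least $Kg/4>\mathrm{Var}(\mu)$, which is impossible. Take a highest such node that is split on a block variable. That variable lies in $G\setminus S$. Its threshold $t$ satisfies $|t|\le t_0$ for a constant $t_0$, by (2.1) with $p=\mathbb P(U>|t|)$.

The variables in $G\setminus S$ are exchangeable. Hence, with probability at least $c$, (4.2) holds and the tree has a node $A$ with these properties:

- $P(A)\ge\eta$, and there is no block split above $A$;
- $A$ is split on $x_v$ at a threshold in $[-t_0,t_0]$.

Fix such a tree. By (4.2), every learning case in the left daughter of $A$ has all its block coordinates at most $t_0+s_n$. Every threshold on a block variable in the subtree of that daughter obeys the same bound.

Write $X_v'$ for the replacement of $X_v$, and consider the test event

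$$\mathbf X\in A,\qquad X_v'\le-t_0,\qquad Z_u\ge0\ \ (u\in G),\qquad U>h:=(t_0+s_n)/\sqrt\rho .$$

On this event $\mathbf X^v$ enters the left daughter of $A$. It then turns right at every split on $G\setminus\{v\}$. So $\hat\mu(\mathbf X^v)$ does not depend on $U$, whereas $\mu(\mathbf X)$ increases in $U$ with slope at least $c_0\sqrt\rho$.

The first three conditions are independent of $U$ and have probability at least $c$. Integrating $U$ over $(h,h+1)$ shows that the mean of $(\mu(\mathbf X)-\hat\mu(\mathbf X^v))^2$ for this tree is at least $c\,\phi(h+1)$. Since $\rho\ge3/4$,

$$(h+1)^2\le\frac{9s_n^2}{8\rho}+C\le6(1-\rho)\log n+C.$$

Now apply (4.1). □

Here $\Delta_v^*=0$, so Theorems 1–3 combine as follows.

**Corollary 1.** *Assume the conditions of Theorem 3, and let $\rho=\rho_n$ vary arbitrarily in $[3/4,1)$. Then*

$$\Delta_v\to0\quad\text{if and only if}\quad(1-\rho_n)\log n\to\infty .$$

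*If also $\ell\ge n^\gamma$, there is a $\rho_0<1$ such that, for all $\rho\in[\rho_0,1)$ and large $n$,*

$$c\,n^{-3(1-\rho)}\le\Delta_v\le C\,n^{-c(1-\rho)}.$$

For a fixed $\rho$ close enough to one, the bias is thus of larger order than $n^{-1/2}$. In contrast, a non-informative variable outside the block has $\Delta_v=0$ exactly.

**Remark 1.** Section 3.1 of [2] proposes choosing a random daughter only at splits on $x_v$, in the expectation that this leaves non-informative variables without effect. Theorem 3 holds for that process too. In the proof, replace the condition $X_v'\le-t_0$ by the event that the coin at $A$ points left.

**Remark 2.** If $X_v'$ is instead drawn from its conditional law given the other variables, in the spirit of [6], then $Q=P$. A non-informative variable then has expected importance zero for every $\rho$.

## 5. VIMP below the threshold

In this section and the next we assume

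$$\mu(\mathbf x)=\sum_j\beta_jx_j,\qquad\beta_j\ge0,\qquad\beta_G:=\sum_{u\in G}\beta_u>0,\qquad(1-\rho_n)\log n\to0. \tag{5.1}$$

By (4.2), the learning data are then concentrated along the diagonal of the block. A split on any block variable is nearly a split on $U$. A permuted case, however, reports one value of $U$ at splits on $x_v$ and another at the remaining block splits.

### 5.1. A left-right walk

For an interval $I$, let $\gamma_I(t)$ be the reduction in $\mathrm{Var}(U\mid U\in I)$ obtained by splitting at $t$. Write $t(I)$ for its maximizer. Splitting recursively from $\mathbb R$, where $t(\mathbb R)=0$, gives an infinite tree of intervals.

**Lemma 3.** *The maximizer $t(I)$ is unique. There is an absolute constant $\alpha>0$ such that each interval of level $l$ has normal probability at most $(1-\alpha)^l$. The largest conditional variance at level $l$ tends to zero.*

PROOF. Let $m_-(t)$ and $m_+(t)$ be the means of the two daughters. The derivative of $\gamma_I$ has the sign of $m_-+m_+-2t$. The mean of a truncated normal increases in each endpoint. Translating the interval moves the mean at a rate equal to one minus the conditional variance. Hence $m_\pm'<1$, which proves uniqueness.

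As in Lemma 1, the median split removes at least $1/16$ of the variance. By (2.1) and the fourth moment bound, each daughter of the best split therefore has conditional probability at least some $\alpha>0$.

Finally, an interval of small probability is either short or far from the origin. An interval at distance $r$ from the origin has conditional variance at most $2/r^2$, by comparison with an exponential law. □

DEFINITION 2. Let $\mathbf y=(y_1,y_2,\dots)$ be a bounded sequence. Start from $I_0=\mathbb R$. Let $I_l$ be the left daughter of $I_{l-1}$ if $y_l\le t(I_{l-1})$, and the right daughter otherwise. The point to which these intervals shrink is $W(\mathbf y)$.

To see that $W$ is well defined, suppose all $y_l$ lie in a compact interval $H$. By induction every $I_l$ meets $H$. By Lemma 3 the intervals then shrink to a point of $H$. In particular, $W(a,a,\dots)=a$.

If two sequences in $[-r,r]$ agree in their first $l$ places, their values of $W$ differ by at most

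$$\omega_l(r)=\min\{2r,\,(1-\alpha)^l/\phi(r)\},\qquad\text{and}\qquad\sum_{l\ge0}(l+1)\,\omega_l(r)\le C_*(1+r)^5. \tag{5.2}$$

Here and below, $C_*$ denotes an absolute constant.

For $J\subseteq G$, let $\mathbf X^J$ be $\mathbf X$ with each $X_u$, $u\in J$, replaced by an independent standard normal $X_u'$. Drop $\mathbf X^J$ down the tree. If the $l$th block split on its path uses a variable $u\in J$, put $y_l=X_u'$. Otherwise, or if there is no $l$th block split, put $y_l=U$.

**Lemma 4.** *Under (5.1), for every mtry,*

$$\hat\mu(\mathbf X^J)-\mu(\mathbf X)-\beta_G\{W(\mathbf y)-U\}\to0\quad\text{in }L_2.$$

PROOF. As in [18], we compare the first $K$ levels with population splits and then let $K$ grow. Call the block a *component* with slope $\beta_G$. Call each $j\in S\setminus G$ a component with slope $\beta_j$. The walk of the block is driven by $\mathbf y$, and the walk of $j$ by the constant sequence $X_j$.

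Fix $K$. We claim that, with probability tending to one, each of the first $K$ nodes on the path is split. We claim further that if the split is on a component whose walk is at $I$, then the threshold is $t(I)+o_P(1)$ and the case turns the same way as the walk.

We argue by induction on the depth. The current node $A$ is a product of one factor for each component and a factor $A_0$ for the remaining variables. There are at most $2^{K+1}$ nodes of depth at most $K$, so the path meets one with $P(A_0)\le\eta$ with probability at most $2^{K+1}\eta$. By the induction hypothesis, and since $X_u-U\to0$, the block factor differs from $\{U\in I\}$ by an event of probability $o_P(1)$. The corresponding statement holds for the other components. Thus $1/P(A)=O_P(1)$, and $A$ is split.

By independence and additivity, a split at $t$ on a component with slope $\beta$ and interval $I$ has

$$\Gamma/P(A)=\beta^2\gamma_I(t)+o_P(1). \tag{5.3}$$

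This holds uniformly in $t$, because (2.1) controls splits with a small daughter. Splits on the remaining variables have zero gain. By Lemmas 2 and 3, the best threshold on any variable of the component is $t(I)+o_P(1)$. The variables driving the walks have continuous laws, and only finitely many thresholds $t(I)$ are involved. So the case and the walk turn the same way with probability tending to one. This proves the claim.

Next fix $L$. Let $g>0$ be the least value of $\beta^2\gamma_I(t(I))$ over all components and all intervals of level less than $L$. By Lemma 3 there is an $L'$ such that these values are below $g/2$ at all levels $L'$ and higher. Suppose a component has been split fewer than $L$ times and one of its variables is a candidate. By (5.3), with probability tending to one the node is split on a component that has been split fewer than $L'$ times. This can happen at most $dL'$ times along a path.

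Candidate sets along the path are independent, and each contains a given variable with probability at least $1/d$. Hence, for large $K$ and then large $n$, every component is split at least $L$ times in the first $K$ steps with probability arbitrarily close to one.

On that event, consider a learning case in the terminal node of $\mathbf X^J$. By (4.2) and $s_n\to0$, all its block coordinates are within $o_P(1)$ of the interval $I_L$ of the block walk. For $j\in S\setminus G$, its $j$th coordinate is within $o_P(1)$ of the level $L$ interval containing $X_j$. The average error in the node tends to zero by Lemma 2(ii). Letting $L\to\infty$ gives

$$\hat\mu(\mathbf X^J)=\beta_GW(\mathbf y)+\sum_{j\notin G}\beta_jX_j+o_P(1).$$

This is the assertion in probability. Its square is uniformly integrable by Lemma 1(ii), (3.1) and $|W(\mathbf y)|\le\sup_l|y_l|$. □

### 5.2. The limit

Let $a,b$ be independent standard normals. Given these, let the $y_l$ be independent, equal to $b$ with probability $\theta$ and to $a$ otherwise. Define

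$$\psi(\theta)=\mathbb E(W-a)^2,\qquad\psi_F(\theta)=\mathbb E\big(\mathbb E(W\mid a,b)-a\big)^2.$$

When $\theta=1/2$, the walk tosses a fair coin at every threshold that separates $a$ from $b$. This is the left-right process of [2], restricted to those thresholds.

**Theorem 4.** *Assume (5.1). For every mtry,*

$$\tfrac12\beta_G^2\le\liminf\sum_{v\in G}\Delta_v\le\limsup\sum_{v\in G}\Delta_v\le C_*\beta_G^2. \tag{5.4}$$

*Moreover, for $v\in G$,*

$$\Delta_v\to\beta_G^2\,\psi(\theta_v)\qquad\text{and}\qquad\Delta_v^F\to\beta_G^2\,\psi_F(\theta_v) \tag{5.5}$$

*in each of the following cases.*

*(a) $m=1$. Here $\theta_v=1/k$.*

*(b) $S\subseteq G$, the coefficients in the block are distinct, and $(1-\rho_n)\sqrt n/\log n\to\infty$. If $\beta_v$ is the $i$th largest coefficient in the block, then*

$$\theta_v=\binom{d-i}{m-1}\Big/\left\{\binom dm-\binom{d-k}m\right\}.$$

*The limit functions satisfy*

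$$\theta/2\le\psi(\theta)\le C_*\theta,\qquad\theta^2/2\le\psi_F(\theta)\le C_*\theta^2. \tag{5.6}$$

PROOF. Use the same replacement value $b$ for every $v\in G$. Put $a=U$ and $r=\max(|a|,|b|)$, and let $W_v$ be the limit of the walk of Lemma 4 for $J=\{v\}$. By that lemma and (4.1),

$$\Delta_v=\beta_G^2\,\mathbb E(W_v-a)^2+o(1).$$

The paths of $\mathbf X^v$ and $\mathbf X$ agree until they reach a maximal $v$-subtree. If its root is block split number $l+1$ on the path of $\mathbf X$, then $|W_v-a|\le\omega_l(r)$. If there is no such subtree, $W_v=a$. Different variables have different values of $l$. So $\sum_v(W_v-a)^2\le\sum_l\omega_l(r)^2$, and (5.2) gives the upper bound in (5.4).

With probability tending to one the path has a first block split, say on $x_v$. If $ab<0$, the walk for $v$ moves to the side of zero opposite to $a$, and $|W_v-a|\ge|a|$. Since $\mathbb E(a^2;ab<0)=1/2$, the lower bound follows.

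For (5.5), list the candidate sets along the path that meet $G$, continuing with fresh sets after the path ends. From each, select the block variable with the largest coefficient. Given $\mathscr L$ and the test case, the selections are independent and equal $v$ with probability $\theta_v$. It suffices to show that, for each $L$, the first $L$ selections are the variables of the first $L$ block splits with probability tending to one. Lemma 4 and (5.2) then give the limit of $\Delta_v$. Taking conditional expectations given $\mathscr L$ and the test case gives the limit of $\Delta_v^F$, since the mean squared error of $\hat\mu_F$ is at most $r_n$.

In case (a) this agreement is immediate. In case (b), variables outside $G$ have zero gain, so a node with a block candidate is split on the block. Suppose $u,w\in G$ are both candidates, $\beta_u>\beta_w$, and the split is on $x_w$ at $t=t(I)+o_P(1)$.

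The block factor of the node contains a neighborhood of $(t,\dots,t)$ of fixed size. A fresh case with $X_u$ and $X_w$ on opposite sides of $t$ therefore lies in that factor, apart from an event of probability $O(e^{-c/(1-\rho)})$. Without the restriction to the node,

$$\mathbb P(X_u>t)=\mathbb P(X_w>t),\qquad\mathbb E(\mu;X_u>t)-\mathbb E(\mu;X_w>t)=(1-\rho)(\beta_u-\beta_w)\phi(t).$$

Within the block factor, these two identities hold up to $o(1-\rho)$. By (2.1), splitting on $x_u$ at the same threshold raises $\Gamma/P(A)$ by at least a fixed multiple of $1-\rho$. With probability tending to one this exceeds $2\zeta_n/P(A)$, which contradicts the choice of $w$. Thus (5.5) holds.

For (5.6), the first $b$ occurs in place $l+1$ with probability at most $\theta$, and then $|W-a|\le\omega_l(r)$. This gives both upper bounds. The difference $W-a$ never has sign opposite to $b-a$. When $ab<0$, its size is at least $|a|$ with conditional probability at least $\theta$. This gives both lower bounds. □

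### 5.3. Implications for random forests

In (5.5) the coefficients enter only through their sum and their ranks. When $m=1$, a non-informative member of the block is exactly as important in the limit as the strongest member.

Theorem 4 also reconciles inflation with dilution. Suppose all $k$ block variables have coefficient $\beta$. By symmetry and (5.4), for every *mtry*,

$$k\beta^2/2\le\liminf\Delta_v\le\limsup\Delta_v\le C_*k\beta^2.$$

An independent variable with the same coefficient has limit $2\beta^2$ by Theorem 2. Correlation therefore inflates VIMP by a factor of order $k$.

Now hold the total signal $\beta_G$ fixed while increasing $k$, as happens when noisy copies of a variable are added. By (5.4), the average VIMP in the block falls like $1/k$. When $m=1$, the forest-level VIMP falls like $1/k^2$. The two versions of VIMP, which have the same limit in the setting of [5], here differ by a factor of order $k$.

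## 6. Paired associations

Let $\Delta_{vw}^F$ be the forest-level VIMP when $x_v$ and $x_w$ are permuted independently. Following [2], their association is

$$A_{vw}=\Delta^F_{vw}-\Delta^F_v-\Delta^F_w.$$

With $\mu$ in place of $\hat\mu_F$, this equals $2\rho\beta_v\beta_w$ for two block variables, and it vanishes if either is non-informative. The next result shows that the sharing of splits among correlated variables creates a positive association by itself. This confirms, for large blocks, the effect anticipated in Section 6.1 of [2].

**Theorem 5.** *Assume (5.1) and $m=1$. For distinct $v,w\in G$,*

$$\lim_nA_{vw}=\beta_G^2\big\{a_0k^{-2}+O(k^{-3})\big\},$$

*where $a_0>0$ and the implied constant are absolute. For large $k$ the limit is therefore positive, even if $\beta_v=\beta_w=0$.*

PROOF. Put $\theta=1/k$, and let $a,b,b'$ be independent standard normals with largest absolute value $r$. As in Theorem 4, Lemma 4 shows that $\Delta^F_{vw}/\beta_G^2$ tends to $\mathbb E(\mathbb E(W\mid a,b,b')-a)^2$. Here the $y_l$ independently equal $b$, $b'$ and $a$ with probabilities $\theta$, $\theta$ and $1-2\theta$.

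Let $W_l(a,b)$ be the value of $W$ for the sequence with $b$ in place $l+1$ and $a$ elsewhere. Put $H(a,b)=\sum_{l\ge0}\{W_l(a,b)-a\}$.

The second entry of $\mathbf y$ that differs from $a$ is in place $l+1$ with probability at most $4l\theta^2$. Replacing it and all later entries by $a$ moves $W$ by at most $\omega_l(r)$. The first entry that differs from $a$ is a $b$ in place $l+1$ with probability $\theta+O(l\theta^2)$, and likewise for $b'$. By (5.2),

$$\mathbb E(W\mid a,b,b')-a=\theta H(a,b)+\theta H(a,b')+O\big(\theta^2(1+r)^5\big).$$

The same expansion, with one term, holds for a single variable. Squaring and subtracting gives the stated limit, with

$$a_0=2\,\mathbb E\big\{\mathbb E(H(a,b)\mid a)^2\big\}.$$

It remains to show $a_0>0$. For $a>0$, we have $H\le-a$ when $b<0$, $H\le0$ when $b\le a$, and $H\le C_*(1+b)^5$ when $b>a$. Hence $\mathbb E(H\mid a)\le-a/2+o(1)$ as $a\to\infty$, so $a_0>0$. □

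## 7. An example

The simulation in [6] has $d=12$ variables, of which the first four are correlated, and

$$Y=5x_1+5x_2+2x_3-5x_5-5x_6-2x_7+\varepsilon .$$

There $\rho=0.9$. We let $\rho$ vary with $n$ and grow trees as in Definition 1.

If $(1-\rho)\log n\to\infty$, Theorem 2 shows that the VIMP values of $x_1,\dots,x_4$ tend to $50,50,8$ and $0$. The same limits hold for their independent counterparts $x_5,\dots,x_8$. If $(1-\rho)\log n$ stays bounded, Theorem 3 shows that the VIMP of the non-informative variable $x_4$ stays away from zero for every *mtry* from 1 to 9.

Finally, let $(1-\rho)\log n\to0$ and take *mtry* equal to 1. By Theorem 4, all four block variables have the same limit,

$$144\,\psi(1/4)\ge18,$$

while the limit for $x_7$ is still $8$. Thus $x_4$, which does not appear in the model, has more than twice the importance of the informative variable $x_7$.

## References

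[1] Breiman, L. (2001). Random forests. *Machine Learning* **45** 5–32.

[2] Ishwaran, H. (2007). Variable importance in binary regression trees and forests. *Electron. J. Stat.* **1** 519–537.

[3] Zhu, R., Zeng, D. and Kosorok, M. R. (2015). Reinforcement learning trees. *J. Amer. Statist. Assoc.* **110** 1770–1784.

[4] Gregorutti, B., Michel, B. and Saint-Pierre, P. (2017). Correlation and variable importance in random forests. *Stat. Comput.* **27** 659–678.

[5] Bénard, C., Da Veiga, S. and Scornet, E. (2022). Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. *Biometrika* **109** 881–900.

[6] Strobl, C., Boulesteix, A.-L., Kneib, T., Augustin, T. and Zeileis, A. (2008). Conditional variable importance for random forests. *BMC Bioinformatics* **9** 307.

[7] Genuer, R., Poggi, J.-M. and Tuleau-Malot, C. (2010). Variable selection using random forests. *Pattern Recognit. Lett.* **31** 2225–2236.

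[8] Toloşi, L. and Lengauer, T. (2011). Classification with correlated features: unreliability of feature ranking and solutions. *Bioinformatics* **27** 1986–1994.

[9] Hooker, G., Mentch, L. and Zhou, S. (2021). Unrestricted permutation forces extrapolation: variable importance requires at least one more model, or there is no free variable importance. *Stat. Comput.* **31** 82.

[10] Louppe, G. (2014). Understanding random forests: from theory to practice. arXiv:1407.7502.

[11] When independent noise outranks correlated signal: max-selection bias in random forests (2026). arXiv:2612.38959.

[12] Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* **50** 3415–3438.

[13] Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. *Advances in Neural Information Processing Systems* **36**.

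[14] Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* **10** 467–498.

[15] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

[16] Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

[17] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

[18] Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.* **43** 1716–1741.
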